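# Frequentist Coverage of the VaR Bellman Operator in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy learned from a fixed batch of data is easier to deploy when it comes with a lower bound on its return. The Value-at-Risk (VaR) Bellman operator of Lobo et al. supplies such a bound by replacing each Bellman backup with a posterior quantile. Its guarantee is Bayesian, and we ask whether it can also hold in every fixed MDP. The obstacle is that value iteration selects its policy and certifies it on the same data. We prove that this reuse costs nothing at the fixed point. When the sample counts are fixed, every one-sided probability bound that a backup satisfies at each fixed value function also holds, with the same probability, at the learned one. As a consequence, the VaR fixed point at level $\delta/(SA)$, under the worst-case Dirichlet prior of total mass one, lower-bounds the value of the learned policy with probability $1-\delta$. This holds for every MDP with $S$ states and $A$ actions, every sample size and every discount factor. Mass one is a sharp threshold, the level is essentially the largest possible, and the width of the bound is minimax optimal up to an absolute constant.

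## 1 Introduction

Offline reinforcement learning (RL) computes a policy from previously collected transitions. When mistakes are costly, the decision maker also wants a *certificate*: a number, computed from the data, that lower-bounds the true return of the policy with a prescribed probability.

Frequentist certificates hold in every fixed Markov decision process (MDP). They are obtained by solving a robust MDP over a confidence region [22], by holding out data [18], or by subtracting concentration penalties [10, 15]. Confidence regions have a radius that grows like $\sqrt S$, and held-out data cannot be used for learning. The known penalties for discounted MDPs carry large constants and logarithms of the horizon.

Bayesian certificates can be much tighter. Lobo et al. [12] replace each backup by its posterior $\alpha$-quantile and show that the fixed point is valid with posterior probability $1-S\alpha$. The implicit ambiguity sets have asymptotic radius $\Phi^{-1}(1-\alpha)$, as if there were only one unknown parameter. One may suspect that this saving is available only to a Bayesian. After conditioning on the data, the fixed point is a constant and can be treated as though it had been chosen in advance. Under repeated sampling it is a fitted vector in $\mathbb R^S$, and its greedy policy is the winner among $A^S$ candidates.

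**Our Contributions.** We address two questions: (a) *Is the VaR fixed point a confidence bound for the policy that it selects?* (b) *If so, how does it compare with the best possible confidence bound?*

We answer the first question positively, for one specific choice of prior (Theorem 3.3). The proof combines a recent theorem on the mean of a nonnegative random variable [20] with a lossless transfer of pointwise bounds to fixed points (Theorem 3.2). With any smaller prior mass, the worst-case coverage tends to zero as the MDP grows (Theorem 3.4).

For the second question, we prove an instance-dependent bound that holds at all sample sizes, and a minimax lower bound that matches it including the logarithm (Section 3.1). This also removes the horizon and the accuracy from the logarithm in the sample complexity of Li et al. [10].

The guarantees extend to the algorithm as it is run, with finitely many posterior samples and iterations (Section 3.2). Finally, we show that they cannot be explained by uniform convergence (Section 4).

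### 1.1 Related Work

Gupta [7] and Russel and Petrik [17] showed that Bayesian ambiguity sets need not be credible regions. Lobo et al. [12] developed this observation into the operator studied here. Tiapkin et al. [19] use Dirichlet quantiles with logarithmically many pseudo-transitions for online finite-horizon exploration, and Cassel and Rosenberg [3] use quantiles of ensembles for the same purpose.

Our one-step bound is known. It is Gaffke's bound [6], studied further in [9, 13] and proved valid by Vlassis and Thomas [20]. It is also a lower quantile in Walley's imprecise Dirichlet model [21]. These results concern a single random variable that is specified before the data are seen.

The closest result for learned policies is that of Li et al. [10]; see also the monograph [4]. They show that Bernstein-penalized value iteration is pessimistic and, up to a logarithm that contains the sample size and $1/(1-\gamma)$, minimax optimal. Yin and Wang [24] obtain an instance-dependent bound for time-varying finite-horizon MDPs after a burn-in. Ren et al. [16] obtain nearly horizon-free bounds under uniform coverage.

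Data reuse in discounted MDPs is usually handled with the absorbing MDPs of Agarwal et al. [1], which clamp one value and take a union bound over a grid of clamped values [10, 11, 25]. Other analyses use a single auxiliary model and pay a perturbation error [14, 23]. We borrow the clamping construction and combine it with the inversion of a monotone estimating equation, as in Huber [8]. This gives an identity between events, so neither a grid nor an error term appears.

## 2 Preliminaries

We consider an MDP with $S$ states, $A$ actions, known rewards $R(s,a,s')$, an initial distribution $p_0$ and a discount factor $\gamma\in(0,1)$. Its transition probabilities $p_{s,a}\in\Delta^S$ are unknown but not random. We write $H=1/(1-\gamma)$ and
$$w_{s,a}(v)=R(s,a,\cdot)+\gamma v\in\mathbb R^S .$$
A stationary policy $\pi$ has Bellman operator $\mathcal T^\pi$, value $v^\pi$, return $\rho(\pi)=p_0^\top v^\pi$ and occupancy $d^\pi_{s,a}=\sum_{t\ge0}\gamma^t\Pr[s_t=s,a_t=a]$. The optimal value and return are $v^*$ and $\rho^*$. We use $\sigma_{s,a}(w)$ for the standard deviation of $w(s')$ when $s'\sim p_{s,a}$, and $\preceq$ for the componentwise order.

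**Data.** The dataset $\mathcal D$ contains $n_{s,a}\ge0$ successors of each pair $(s,a)$, drawn from $p_{s,a}$. All draws are independent and the counts are fixed. By conditioning on the counts, this includes the standard offline model in which the pairs are sampled i.i.d. [10, 15]. Trajectory data are discussed in Section 4. Let $N=\sum_{s,a}n_{s,a}\ge1$ and $K=\min\{SA,N\}$, so that at most $K$ pairs are observed.

**Value at Risk.** For $\alpha\in(0,1)$, let $\mathrm{VaR}_\alpha[X]=\sup\{t:\Pr[X\ge t]\ge1-\alpha\}$. The supremum is attained, so
$$\mathrm{VaR}_\alpha[X]\ge t\iff \Pr[X<t]\le\alpha. \tag{1}$$
The operator of [12] maps $v$ to $\max_a\mathrm{VaR}_\alpha[\tilde p_{s,a}^\top w_{s,a}(v)\mid\mathcal D]$, where $\tilde p_{s,a}$ follows the posterior.

**Worst-Case Dirichlet Prior.** Let $X_1,\dots,X_n$ be the observed successors of $(s,a)$, let $\kappa>0$, and draw $(D_0,\dots,D_n)\sim\mathrm{Dir}(\kappa,1,\dots,1)$ independently of the data. Define
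$$Y_{s,a}(w)=D_0\min w+\sum_{i=1}^nD_i\,w(X_i),\qquad L_{s,a}(w)=\mathrm{VaR}_\alpha[Y_{s,a}(w)\mid\mathcal D], \tag{2}$$
where $\min w$ is the smallest entry of $w$. This is the backup of [12] for a Dirichlet prior that places mass $\kappa$ on the worst successor. Equivalently, it is the infimum of that backup over all Dirichlet priors of total mass $\kappa$. For an unobserved pair, $L_{s,a}(w)=\min w$. **Unless stated otherwise, $\kappa=1$.**

We use the following result, which was conjectured by Gaffke [6].

**Theorem 2.1 (Vlassis and Thomas [20]).** *Let $Z_1,\dots,Z_n$ be independent and nonnegative with $\mathbb EZ_i\le1$. For $z\in\mathbb R^n$, let $G(z)=\Pr[\sum_{i=1}^nz_iD_i\le1]$, where $(D_0,\dots,D_n)\sim\mathrm{Dir}(1,\dots,1)$. Then $\Pr[G(Z)\le u]\le u$ for all $u\in[0,1]$.*

The next example shows the two difficulties that a frequentist guarantee has to overcome.

**Example 2.2.** First, a fixed prior does not work. Suppose that the Dirichlet prior of every pair has a positive parameter at state $j$. Let the reward be 1 for entering $j$ and 0 otherwise, and let the true MDP never enter $j$. Every policy has return 0, while the VaR fixed point is positive on every dataset.

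Second, the backup (2) can fail badly when $w$ depends on the data. Let $p_{s,a}$ be uniform and let $w$ be the indicator of the observed successors. Then $Y_{s,a}(w)=1-D_0$ and $L_{s,a}(w)=\alpha^{1/n}$, while $p_{s,a}^\top w\le n/S$. For $n=100$, $S=10^4$ and $\alpha=10^{-6}$, the supposed lower bound is $0.87$ and the truth is at most $0.01$.

## 3 Frequentist VaR Framework

We study the VaR Bellman optimality operator
$$(\hat{\mathcal T}v)_s=\max_a L_{s,a}(w_{s,a}(v)).$$

**Proposition 3.1 (Validity).**

1. *For every $\kappa>0$, the backup $L_{s,a}$ is monotone, $L_{s,a}(w+c\mathbf 1)=L_{s,a}(w)+c$, and $L_{s,a}(w)\ge\min w$. The operator $\hat{\mathcal T}$ is a monotone $\gamma$-contraction in $\|\cdot\|_\infty$.*
2. *If $\kappa\ge1$, then $\Pr[L_{s,a}(w)>p_{s,a}^\top w]\le\alpha$ for every deterministic $w$.*

Let $\hat v$ be the fixed point of $\hat{\mathcal T}$. Set $\hat q_{s,a}=L_{s,a}(w_{s,a}(\hat v))$ and $\hat\rho=p_0^\top\hat v$, and let $\hat\pi$ be any greedy policy for $\hat q$. In an MDP with cycles, $w_{s,a}(\hat v)$ depends on the samples of $(s,a)$, so Proposition 3.1 does not apply to it. The next theorem shows that this dependence is harmless.

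**Theorem 3.2 (Transfer to the Fixed Point).** *Let $f_1,\dots,f_m:\mathbb R^m\to\mathbb R$ be independent random functions, each $\gamma$-Lipschitz in $\|\cdot\|_\infty$, and let $\hat x$ be the fixed point of $(f_1,\dots,f_m)$. Fix an index $i$, a level $\beta\in(0,1)$ and a deterministic Borel function $g$. If*
$$\Pr[f_i(x)<g(x)]\le\beta\quad\text{for every deterministic }x,$$
*then*
$$\Pr[f_i(\hat x)<g(\hat x)]\le\beta.$$
*The same holds with $>$ in place of $<$ in both displays.*

The function $g$ need not be continuous or monotone, so it may contain variance terms and other penalties. The proof replaces $f_i$ by its own $\beta$-quantile and solves the modified system. The new fixed point is independent of $f_i$. It need not be close to $\hat x$, but $f_i$ falls below its quantile at one of the two points exactly when it does so at the other.

We can now answer the first question.

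**Theorem 3.3 (Coverage).** *Let $\kappa\ge1$. For every MDP and all counts, with probability at least $1-K\alpha$,*
$$\hat q_{s,a}\le p_{s,a}^\top w_{s,a}(\hat v)\ \text{ for all }s,a,\qquad\text{and}\qquad \hat v\preceq v^{\hat\pi}. \tag{3}$$
*In particular, $\alpha=\delta/(SA)$ gives $\Pr[\hat\rho\le\rho(\hat\pi)]\ge1-\delta$.*

Theorem 3.3 has no unspecified constant, no minimum sample size and no held-out data. For fixed $w$ and $\alpha$, the backup lies $\Phi^{-1}(1-\alpha)\sigma_{s,a}(w)/\sqrt n$ below the empirical mean to first order [13]. The one-dimensional radius identified in [12] is therefore also available to a frequentist.

We now show that both parameters are sharp. Fix $\gamma$, $S\ge3$ and $A\ge2$. Let $\mathrm{cov}(\kappa,\alpha)$ be the infimum of $\Pr[\hat\rho\le\rho(\hat\pi)]$ over all MDPs of this size and all counts.

**Theorem 3.4 (Sharpness).**

1. *For every $\alpha$, we have $1-SA\alpha\le\mathrm{cov}(1,\alpha)\le(1-\alpha)^{(S-2)(A-1)}$.*
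2. *For fixed $\kappa<1$ and $\delta\in(0,1)$, we have $\mathrm{cov}(\kappa,\delta/(SA))\to0$ as $SA\to\infty$.*

Coverage $1-\delta$ thus requires $\alpha\le-\ln(1-\delta)/((S-2)(A-1))$. For large $S$ and $A$ and small $\delta$, this matches Theorem 3.3 including the constant. The Bayesian level $\delta/S$ of [12] does not suffice, and the price of the frequentist guarantee is a factor $A$ in the level.

### 3.1 Performance Guarantees

We turn to the width of the certificate. Define
$$\ell=\ln(2/\alpha),\qquad \epsilon_{s,a}=\min\Big\{1,\sqrt{\ell/(n_{s,a}+1)}\Big\}.$$

**Theorem 3.5 (Performance).** *Suppose that the rewards are nonnegative, and let $B=\|v^*\|_\infty$. With probability at least $1-K\alpha$, every stationary policy $\pi$ satisfies*
$$\rho(\pi)-\hat\rho\le\sum_{s,a}d^\pi_{s,a}\Big(8\,\sigma_{s,a}\big(w_{s,a}(v^\pi)\big)\,\epsilon_{s,a}+40B\,\epsilon_{s,a}^2\Big).$$

The sum involves only the pairs that the comparator $\pi$ visits. The discount factor enters only through occupancies and values, and the second-order term has no extra factor of $S$ or $H$.

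**Corollary 3.6 (Sample Complexity).** *Suppose that the rewards lie in $[0,1]$, and let $\alpha=\delta/K$. In each case below, with probability at least $1-3\delta$, both $\hat v\preceq v^{\hat\pi}$ and the stated bound hold.*

1. *If $n_{s,a}=n\ge1$ for all pairs, then*
$$\rho^*-\hat\rho\le15\min\Big\{H,\sqrt{H^3\ln(2SA/\delta)/n}\Big\}.$$
2. *Let the $N$ pairs be drawn i.i.d. from $\nu$. If a deterministic optimal policy $\pi^*$ satisfies $\min\{d^{\pi^*}_{s,a}/H,\,1/S\}\le C\nu_{s,a}$ for all pairs, then*
$$\rho^*-\hat\rho\le60\sqrt{H^3SC\ln(2K/\delta)/N}.$$

The number $C$ is the clipped concentrability of [10]. Hence $O(H^3SC\varepsilon^{-2}\ln(SA/\delta))$ samples give an $\varepsilon$-optimal policy together with its certificate, for the whole range of $\varepsilon$. Unlike in [10], the logarithm depends on neither $H$ nor $\varepsilon$.

The first bound of the corollary is optimal for any method that certifies all states simultaneously. This remains true if the method only has to lower-bound $v^*$.

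**Theorem 3.7 (Minimax Lower Bound).** *Let $S\ge2$, $\gamma\ge1/2$, $0<\delta\le1/256$ and $n_{s,a}=n\ge1$. Let $\underline v$ be any estimator with $\Pr[\underline v\preceq v^*]\ge1-\delta$ in every MDP with rewards in $[0,1]$. Then in some such MDP, with probability at least $1/8$,*
$$\rho^*-p_0^\top\underline v\ge\frac1{36}\min\Bigg\{H,\sqrt{\frac{H^3}{2n}\ln\frac{SA}{256\,\delta}}\Bigg\}.$$

### 3.2 Dynamic Programming Algorithm

The value iteration of [12] estimates each quantile from $M$ posterior samples and reuses them in every iteration. Algorithm 1 does the same for the backup (2).

> **Algorithm 1: Certified VaR Value Iteration**
>
> **Input:** data $\mathcal D$, integers $1\le k\le M$, tolerance $\zeta>0$.
>
> 1. Independently for each pair, draw $M$ weight vectors from $\mathrm{Dir}(1,\dots,1)$ and keep them fixed. Let $\hat L_{s,a}(w)$ be the $k$-th smallest of the $M$ resulting values of $Y_{s,a}(w)$.
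> 2. Starting from $q=0$, repeat the updates $v_s\leftarrow\max_aq_{s,a}$ for all $s$ and then $q_{s,a}\leftarrow\hat L_{s,a}(w_{s,a}(v))$ for all $s,a$. Stop when $q$ changes by at most $\zeta/H$ in $\|\cdot\|_\infty$.
> 3. **Return** a greedy policy $\pi$ for $q$ and the bound $u_s=\max_aq_{s,a}-2\zeta H$.

After the weights of equal successors are merged, an iteration takes $O(S^2AM)$ time, as in [12].

**Proposition 3.8 (Sampled Operator).** *Theorems 3.3 and 3.5 hold with $\hat L$ in place of $L$ and $\alpha=k/(M+1)$, where the probability is over the data and the weights. Moreover, the output of Algorithm 1 satisfies*
$$\Pr[u\preceq v^\pi]\ge1-\frac{Kk}{M+1}.$$

The Monte Carlo error therefore needs no separate allowance. The sample bounds in [12] depend on the horizon and on the posterior density at the quantile, whereas here $M\ge Kk/\delta$ always gives a valid certificate.

## 4 Comparison with Confidence Regions

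A confidence region for the transition probabilities certifies all policies at once. We show that the VaR operator does not, so Theorem 3.3 cannot be derived from such a region. The same example shows why the counts must be fixed.

Let $\mathcal M_n$ have a start state, $n^2$ rooms, an absorbing sink and two actions. From the start, both actions lead to a uniformly random room. In room $j$, action 1 stays in $j$ and action 2 moves to the sink. The only nonzero rewards are $R(j,1,j)=1$ and $R(j,2,\cdot)=1/n$, so $\rho^*=\gamma H$. For a deterministic policy $\pi$, let $\hat v^\pi$ solve $v_s=L_{s,\pi(s)}(w_{s,\pi(s)}(v))$.

**Proposition 4.1 (Failure of Uniformity).** *Consider $\mathcal M_n$ at any level with $\ln(1/\alpha)=o(n)$, such as $\alpha=\delta/(SA)$. The following limits hold as $n\to\infty$, uniformly over the possible datasets.*

1. *If all counts equal $n$, some data-dependent policy $\pi$ has $p_0^\top\hat v^\pi\ge\rho^*-o(1)$ and $\rho(\pi)\to0$.*
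2. *Suppose that the data consist of $n$ episodes of $n+1$ transitions, generated by always taking action 1, and that the realized counts are used. Then $\hat\rho\ge\rho^*-o(1)$ and $\rho(\hat\pi)\to0$.*

With fixed counts, some policies thus receive grossly false certificates on every dataset, yet the greedy policy is safe with probability $1-\delta$. In the second part, the outcomes at one pair determine the counts at others, which breaks the independence required by Theorem 3.2. Fixed quotas restore it, as in the subsampling scheme of [10].

**Proposition 4.2 (Trajectory Data).** *Fix quotas $n_{s,a}$ in advance, or from an independent pilot dataset, and collect trajectories with any history-dependent behavior policy. Issue a certificate only if all quotas are met, using the first $n_{s,a}$ transitions from each pair. Then the probability of issuing a certificate with $\hat v\not\preceq v^{\hat\pi}$ is at most $SA\alpha$.*

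## 5 Conclusion and Future Work

The main restriction of our results is that the counts may not depend on the observed transitions. Proposition 4.1 shows that some restriction of this kind is necessary, but quotas waste data and a more economical correction would be useful. We have not treated parameters shared between states, and we have not evaluated the method empirically. For large $S$ and $A$, we locate the worst-case coverage at level $\delta/(SA)$ only between $1-\delta$ and $e^{-\delta}+o(1)$.

In summary, one worst-case pseudo-observation per pair and a factor $A$ in the level turn the VaR Bellman operator into a finite-sample confidence bound for its own policy. Neither change can be dropped, and the resulting bound has minimax-optimal width.

## References

[1] A. Agarwal, S. Kakade, L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

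[2] M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

[3] A. Cassel, A. Rosenberg. Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107, 2026.

[4] Y. Chen, Y. Chi, J. Fan, G. Li, Y. Wei, Y. Yan. Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903, 2026.

[5] M. Dwass. Modified randomization tests for nonparametric hypotheses. *Annals of Mathematical Statistics*, 1957.

[6] N. Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Mathematical Methods of Statistics*, 2005.

[7] V. Gupta. Near-optimal Bayesian ambiguity sets for distributionally robust optimization. *Management Science*, 2019.

[8] P. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 1964.

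[9] E. Learned-Miller, P. Thomas. A new confidence interval for the mean of a bounded random variable. arXiv:1905.06208, 2019.

[10] G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 2024.

[11] G. Li, Y. Wei, Y. Chi, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 2024.

[12] E. Lobo, C. Cousins, Y. Zick, M. Petrik. Percentile criterion optimization in offline reinforcement learning. *NeurIPS*, 2023. arXiv:2404.05055.

[13] J. Ming, A. Ramdas, Y. Shen, R. Wang, I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.

[14] A. Pananjady, M. Wainwright. Instance-dependent $\ell_\infty$-bounds for policy evaluation in tabular reinforcement learning. *IEEE Transactions on Information Theory*, 2021.

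[15] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.

[16] T. Ren, J. Li, B. Dai, S. Du, S. Sanghavi. Nearly horizon-free offline reinforcement learning. *NeurIPS*, 2021.

[17] R. H. Russel, M. Petrik. Beyond confidence regions: Tight Bayesian ambiguity sets for robust MDPs. *NeurIPS*, 2019.

[18] P. Thomas, G. Theocharous, M. Ghavamzadeh. High confidence policy improvement. *ICML*, 2015.

[19] D. Tiapkin et al. From Dirichlet to Rubin: Optimistic exploration in RL without bonuses. *ICML*, 2022.

[20] N. Vlassis, P. Thomas. An exact distribution-free test for means of nonnegative random variables. arXiv preprint, 2026.

[21] P. Walley. Inferences from multinomial data: Learning about a bag of marbles. *Journal of the Royal Statistical Society B*, 1996.

[22] W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 2013.

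[23] M. Yin, Y.-X. Wang. Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings. *NeurIPS*, 2021.

[24] M. Yin, Y.-X. Wang. Towards instance-optimal offline reinforcement learning with pessimism. *NeurIPS*, 2021.

[25] M. Zurek, G. Zamir, Y. Chen. Optimal single-policy sample complexity and transient coverage for average-reward offline RL. arXiv:2506.20904, 2025.

## A Additional Theoretical Results

We omit the subscript $s,a$ when the pair is fixed.

**Lemma A.1 (Comparison).** *Let $\mathcal U$ be a monotone contraction with fixed point $u$. If $v\preceq\mathcal Uv$, then $v\preceq u$. If $v\succeq\mathcal Uv$, then $v\succeq u$.*

*Proof.* The iterates $\mathcal U^jv$ form a monotone sequence that converges to $u$. ∎

In particular, $\hat v\succeq0$ and $\hat v^\pi\succeq0$ when the rewards are nonnegative.

**Lemma A.2 (Unanimous Samples).** *For $n\ge1$, let $c_n$ be the $\alpha$-quantile of $\mathrm{Beta}(n,\kappa)$, so that $c_n=\alpha^{1/n}$ when $\kappa=1$. If $w\succeq0$ and $w(X_i)\ge y\ge0$ for all $i$, then $L(w)\ge c_ny$.*

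*Proof.* We have $Y(w)\ge(1-D_0)y$ and $1-D_0\sim\mathrm{Beta}(n,\kappa)$. ∎

**Lemma A.3 (Lower Tail).** *Fix $w$. Let $\mu=p^\top w$, $\sigma=\sigma(w)$, $h=\mu-\min w$ and $t=4\sigma\epsilon+4h\epsilon^2$. Then $\Pr[Y(w)<\mu-t]\le\alpha^2$, where the probability is over both the data and the weights. Consequently, $\Pr[L(w)<\mu-t]\le\alpha$.*

*Proof.* If $t\ge h$, both events are empty. Otherwise $h>0$ and $\epsilon<1$, so $\epsilon^2=\ell/(n+1)$.

Write $D_i=E_i/\sum_jE_j$ with independent standard exponential variables $E_0,\dots,E_n$. Let $\xi_0=-h$ and $\xi_i=w(X_i)-\mu\ge-h$ for $i\ge1$. Then $Y(w)<\mu-t$ is equivalent to $\sum_{i=0}^nE_i(\xi_i+t)<0$.

Set $\theta=1/(2h+\sigma/\epsilon)$ and $\lambda=\theta/(1-\theta t)$. We have $\theta t<\theta h\le1/2$ and
$$1+\lambda(\xi_i+t)=\frac{1+\theta\xi_i}{1-\theta t}>0.$$
Therefore,
$$\begin{aligned}
\Pr[Y(w)<\mu-t]&\overset{(a)}{\le}\mathbb E\,e^{-\lambda\sum_iE_i(\xi_i+t)}=(1-\theta t)^{n+1}\prod_{i=0}^n\mathbb E\frac1{1+\theta\xi_i}\\
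&\overset{(b)}{\le}2\exp\big(-(n+1)\,\theta\,(t-2\theta\sigma^2)\big)\overset{(c)}{\le}2e^{-2\ell}\le\alpha^2 .
\end{aligned}$$
Step (a) is Markov's inequality. In (b), the factor with $i=0$ is at most 2. Each other factor is at most $1+2\theta^2\sigma^2$, because $\mathbb E\xi_i=0$ and $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$. Step (c) uses $\theta\sigma\le\epsilon$, which gives $t-2\theta\sigma^2\ge2\sigma\epsilon+4h\epsilon^2=2\epsilon^2/\theta$.

By (1), the event $L(w)<\mu-t$ equals the event $\Pr[Y(w)<\mu-t\mid\mathcal D]>\alpha$. Markov's inequality bounds its probability by $\alpha$. ∎

## B Proofs

### B.1 Proof of Proposition 3.1

For each realization of the weights, $Y$ is monotone, commutes with the addition of constants and is at least $\min w$. Taking VaR preserves these properties. The first two imply $|L(w)-L(w')|\le\|w-w'\|_\infty$, which proves part 1.

For part 2, let $\mu=p^\top w$. If $n=0$ or $\mu=\min w$, then $L(w)=\min w\le\mu$ almost surely. Otherwise, first let $\kappa=1$ and set
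$$Z_i=\frac{w(X_i)-\min w}{\mu-\min w}.$$
These variables are independent and nonnegative with mean one, and $G(Z)=\Pr[Y(w)\le\mu\mid\mathcal D]$. If $L(w)>\mu$, then (1) gives
$$G(Z)\le\Pr[Y(w)<L(w)\mid\mathcal D]\le\alpha.$$
By Theorem 2.1, this has probability at most $\alpha$.

For general $\kappa$, the vector $(D_1,\dots,D_n)/(1-D_0)$ is uniform on the simplex and independent of $D_0\sim\mathrm{Beta}(\kappa,n)$. The variable $D_0$ is stochastically increasing in $\kappa$. Hence $L(w)$ is nonincreasing in $\kappa$, and the bound extends to $\kappa\ge1$. ∎

### B.2 Proof of Theorem 3.2

Define the deterministic function $\tau(x)=\mathrm{VaR}_\beta[f_i(x)]$. By (1), for every $x$,
$$g(x)\le\tau(x)\qquad\text{and}\qquad\Pr[f_i(x)<\tau(x)]\le\beta. \tag{4}$$
Taking VaR in the inequality $f_i(x)\le f_i(x')+\gamma\|x-x'\|_\infty$ shows that $\tau$ is $\gamma$-Lipschitz.

For $t\in\mathbb R$, let $x(t)$ be the solution of
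$$x_i=t,\qquad x_j=f_j(x)\quad(j\ne i).$$
It exists and is unique by Banach's theorem, and it does not depend on $f_i$. Moreover,
$$\|x(t)-x(t')\|_\infty\le\max\big\{|t-t'|,\ \gamma\|x(t)-x(t')\|_\infty\big\},$$
so $t\mapsto x(t)$ is 1-Lipschitz. It follows that
$$\varphi(t)=t-f_i(x(t))\qquad\text{and}\qquad\psi(t)=t-\tau(x(t))$$
are continuous and increase at rate at least $1-\gamma$. Each has a unique zero.

Since $x(\hat x_i)=\hat x$, the zero of $\varphi$ is $\hat t=\hat x_i$. Let $t^\circ$ be the zero of $\psi$, and set $x^\circ=x(t^\circ)$. Then $x^\circ$ is the fixed point of the system in which $\tau$ replaces $f_i$. As the limit of the iterates of that system, it is a measurable function of $(f_j)_{j\ne i}$. It is therefore independent of $f_i$.

We now have
$$f_i(\hat x)<\tau(\hat x)\overset{(a)}{\iff}\psi(\hat t)<0\overset{(b)}{\iff}\hat t<t^\circ\overset{(c)}{\iff}\varphi(t^\circ)>0\overset{(d)}{\iff}f_i(x^\circ)<\tau(x^\circ).$$
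Step (a) uses $f_i(\hat x)=\hat t$. Steps (b) and (c) use the strict monotonicity of $\psi$ and $\varphi$. Step (d) uses $\tau(x^\circ)=t^\circ$.

By independence and (4), the last event has probability at most $\beta$. Since $g\le\tau$, the first claim follows. For the reversed inequality, apply this claim to the functions $-f_j(-x)$ and $-g(-x)$. The fixed point of that system is $-\hat x$. ∎

### B.3 Proof of Theorem 3.3

For $q\in\mathbb R^{SA}$, let $v_q(s)=\max_aq_{s,a}$, and define
$$f_{s,a}(q)=L_{s,a}(w_{s,a}(v_q)).$$
Each $f_{s,a}$ is $\gamma$-Lipschitz and depends only on the samples of $(s,a)$. These functions are therefore independent, and their joint fixed point is $\hat q$.

Apply Theorem 3.2 with $g(q)=p_{s,a}^\top w_{s,a}(v_q)$, using Proposition 3.1 for its hypothesis. We obtain
$$\Pr\big[\hat q_{s,a}>p_{s,a}^\top w_{s,a}(\hat v)\big]\le\alpha.$$
This event is empty for an unobserved pair. A union bound over the at most $K$ observed pairs proves the first part of (3). On that event $\hat v\preceq\mathcal T^{\hat\pi}\hat v$, and Lemma A.1 gives $\hat v\preceq v^{\hat\pi}$. ∎

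### B.4 Proof of Theorem 3.4

The lower bound is Theorem 3.3. For the upper bounds, let $m=S-2$ and $J=m(A-1)$. Consider states $1,\dots,m$ and two absorbing states, called win and loss. The initial state is 1.

In state $s\le m$, one action *passes* to $s+1$, or to loss if $s=m$. The other $A-1$ actions are *gambles*. A gamble moves to win with probability $p$ and reward $\gamma^{1-s}$, and to loss otherwise. All other rewards are zero, so every policy has return at most $p$.

Give each gamble $n$ samples and each pass $n'$ samples. Suppose that some gamble in state $s$ wins in all of its samples. Lemma A.2 gives $\hat v_s\ge c_n\gamma^{1-s}$, and also $\hat v_j\ge c_{n'}\gamma\hat v_{j+1}$ for $j<s$. Hence $\hat\rho\ge c_{n'}^mc_n$.

Since $c_{n'}\to1$, this exceeds any fixed $p<c_n$ when $n'$ is large. The coverage is then at most $(1-p^n)^J$. Letting $p\uparrow c_n$ gives $\mathrm{cov}(\kappa,\alpha)\le(1-c_n^n)^J$.

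As $n\to\infty$, the variable $nD_0$ converges in distribution to a Gamma variable with shape $\kappa$ and unit scale. Thus $n(1-c_n)\to x$, where $x$ solves
$$\alpha=\frac1{\Gamma(\kappa)}\int_x^\infty y^{\kappa-1}e^{-y}\,dy.$$
Consequently, $\mathrm{cov}(\kappa,\alpha)\le(1-e^{-x})^J$. For $\kappa=1$ we have $e^{-x}=\alpha$, which proves part 1.

For $\kappa<1$, bounding $y^{\kappa-1}$ by $x^{\kappa-1}$ gives $e^{-x}\ge\alpha\,\Gamma(\kappa)\,x^{1-\kappa}$. With $\alpha=\delta/(SA)$ and $J\ge SA/6$, we obtain
$$\mathrm{cov}(\kappa,\alpha)\le\exp\big(-\delta\,\Gamma(\kappa)\,x^{1-\kappa}/6\big).$$
As $SA\to\infty$, we have $\alpha\to0$ and hence $x\to\infty$. This proves part 2. ∎

### B.5 Proof of Theorem 3.5

We first compare $\hat v$ with the fixed point of a deterministic operator. Define
$$\tau_{s,a}(w)=\min\big\{p_{s,a}^\top w,\ \mathrm{VaR}_\alpha[L_{s,a}(w)]\big\},$$
where the outer VaR is over the data. This function is monotone, commutes with the addition of constants and is at least $\min w$. By (1) and Lemma A.3,
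$$0\le p_{s,a}^\top w-\tau_{s,a}(w)\le4\sigma_{s,a}(w)\epsilon_{s,a}+4(p_{s,a}^\top w-\min w)\epsilon_{s,a}^2. \tag{5}$$
Also, $\Pr[L_{s,a}(w)<\tau_{s,a}(w)]\le\alpha$ for every $w$, and $L_{s,a}=\tau_{s,a}$ for unobserved pairs. Apply Theorem 3.2 to the system of Section B.3. With probability at least $1-K\alpha$,
$$\hat q_{s,a}\ge\tau_{s,a}(w_{s,a}(\hat v))\quad\text{for all }s,a.$$
We work on this event, which does not depend on $\pi$.

Fix $\pi$, and let $u$ be the fixed point of the monotone contraction
$$(\mathcal Uv)_s=\sum_a\pi(s,a)\,\tau_{s,a}(w_{s,a}(v)).$$
We have $\mathcal U\hat v\preceq\hat v$, $\mathcal U0\succeq0$ and $\mathcal Uv^\pi\preceq v^\pi$. Lemma A.1 gives $u\preceq\hat v$ and $0\preceq u\preceq v^\pi$. It therefore suffices to bound $\Delta=p_0^\top e$, where $e=v^\pi-u\in[0,B]^S$.

The remaining argument is a total-variance calculation in the manner of [2]. Write $d=d^\pi$ and $d_s=\sum_ad_{s,a}$, and let
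$$b_{s,a}=p_{s,a}^\top w_{s,a}(u)-\tau_{s,a}(w_{s,a}(u))\ge0,\qquad b_s=\sum_a\pi(s,a)b_{s,a}.$$
Subtracting the equations for $v^\pi$ and $u$ gives
$$e_s=b_s+\gamma\sum_a\pi(s,a)p_{s,a}^\top e,\qquad\text{and hence}\qquad\Delta=\sum_{s,a}d_{s,a}b_{s,a}. \tag{6}$$
For every $y\succeq0$, the occupancy satisfies
$$\gamma\sum_{s,a}d_{s,a}\,p_{s,a}^\top y=\sum_sd_sy_s-p_0^\top y\le\sum_sd_sy_s. \tag{7}$$
With squares taken componentwise,
$$\begin{aligned}
\sum_{s,a}d_{s,a}\sigma_{s,a}^2(\gamma e)&=\sum_{s,a}d_{s,a}\big(\gamma^2p_{s,a}^\top e^2-(\gamma p_{s,a}^\top e)^2\big)\\
&\overset{(a)}{\le}\sum_sd_s\big(e_s^2-(e_s-b_s)^2\big)\overset{(b)}{\le}2B\Delta .
\end{aligned}$$
Step (a) applies (7) to the first term, and Jensen's inequality with (6) to the second. Step (b) uses $e_s\le B$ and $b_s\ge0$.

Set
$$\Sigma=\sum_{s,a}d_{s,a}\,\sigma_{s,a}(w_{s,a}(v^\pi))\,\epsilon_{s,a},\qquad\Lambda=\sum_{s,a}d_{s,a}\,\epsilon_{s,a}^2.$$
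The vector $w=w_{s,a}(u)$ satisfies $\min w\ge0$ and $p_{s,a}^\top w\le v_s^*\le B$. It also satisfies $\sigma_{s,a}(w)\le\sigma_{s,a}(w_{s,a}(v^\pi))+\sigma_{s,a}(\gamma e)$. Substituting (5) into (6) and using the Cauchy–Schwarz inequality,
$$\Delta\le4\Sigma+4\sqrt{2B\Delta\Lambda}+4B\Lambda\le4\Sigma+\frac\Delta2+20B\Lambda.$$
Thus $\Delta\le8\Sigma+40B\Lambda$. ∎

### B.6 Proof of Corollary 3.6

We use the notation of Section B.5 with $\pi=\pi^*$, and write $r_{s,a}=R(s,a,\cdot)$. Expanding the square and applying (7) to $(v^*)^2$ gives
$$\begin{aligned}
\sum_{s,a}d_{s,a}\sigma_{s,a}^2(w_{s,a}(v^*))&=\sum_{s,a}d_{s,a}\,p_{s,a}^\top(r_{s,a}+\gamma v^*)^2-\sum_sd_s(v_s^*)^2\\
&\le(1+2\gamma H)\sum_{s,a}d_{s,a}\,p_{s,a}^\top r_{s,a}\le2H^2.
\end{aligned}$$
Hence $\Sigma\le H\sqrt{2\Lambda}$. Since $\hat\rho\ge0$, Theorem 3.5 implies
$$\rho^*-\hat\rho\le H\min\{1,\ 8\sqrt{2\Lambda}+40\Lambda\}\le H\min\{1,\ 15\sqrt\Lambda\}. \tag{8}$$
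The last step only needs checking when $\sqrt\Lambda\le1/15$, where it follows from $8\sqrt2+40/15<15$. The bounds (3) and (8) hold together with probability at least $1-2\delta$. In case 1, we have $\Lambda\le H\ell/n$, which proves the claim.

In case 2, these statements hold conditionally on the counts. At most $K$ pairs have $N\nu_{s,a}\ge8\ell$. For each of them, the Chernoff bound gives $\Pr[n_{s,a}<N\nu_{s,a}/2]\le e^{-\ell}\le\alpha$. For all other pairs, $\epsilon_{s,a}^2\le1\le8\ell/(N\nu_{s,a})$. So with probability at least $1-\delta$, every pair satisfies $\epsilon_{s,a}^2\le8\ell/(N\nu_{s,a})$.

Let $\bar d_s=d_s/H$. Whenever $\bar d_s>0$, the assumption gives $\bar d_s/\nu_{s,\pi^*(s)}\le C(1+S\bar d_s)$, and these terms sum to at most $2SC$. Thus $\Lambda\le16HSC\ell/N$, and (8) completes the proof. ∎

### B.7 Proof of Theorem 3.7

We use a variant of the self-loop construction of [2]. Let
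$$m=S-1,\qquad y=\frac m{128\delta}\ge2,\qquad\theta^2=\min\Big\{1,\ \frac H{2n}\ln\frac{SA}{256\delta}\Big\}.$$
There are $m$ ordinary states, on which $p_0$ is uniform, and an absorbing sink with reward zero. In an ordinary state, every action pays 1 and either stays or exits to the sink.

In a *plain* state, all exit probabilities equal $1/H$. In a *good* state, one action has exit probability $(1-\theta)/H$ instead. The two optimal values are
$$V_0=\frac H{1+\gamma},\qquad V_1=\frac H{1+\gamma-\gamma\theta},\qquad\text{so}\qquad V_1-V_0\ge\frac{\gamma\theta H}{(1+\gamma)^2}\ge\frac{2\theta H}9.$$
Make each state good independently with probability $1/2$, and choose its special action uniformly. The probabilities below also average over this choice.

Let $W_s$ be the likelihood ratio of good to plain for the data of state $s$. Under the plain law, it is the average of $A$ independent variables. Each has mean one and second moment $(1+\theta^2/(\gamma H))^n\le e^{2n\theta^2/H}$. Therefore,
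$$\mathbb E[1+W_s\mid\text{good}]=1+\mathbb E[W_s^2\mid\text{plain}]\le2+\frac{e^{2n\theta^2/H}}A\le2+\frac S{256\delta}\le2y.$$
Call $s$ *doubtful* if $1+W_s\le8y$. By Markov's inequality, each state is both good and doubtful with probability at least $3/8$.

Given the data and any internal randomness of the estimator, the types of the states are independent. A doubtful state is plain with conditional probability $1/(1+W_s)\ge16\delta/m$. Let $U$ be the number of doubtful states with $\underline v_s>V_0$. Coverage fails if any of them is plain, so
$$\delta\ge\mathbb E\big[1-(1-16\delta/m)^U\big]\overset{(a)}{\ge}\frac{\mathbb EU}m\big(1-e^{-16\delta}\big)\overset{(b)}{\ge}8\delta\,\frac{\mathbb EU}m.$$
Step (a) uses concavity in $U\in[0,m]$ and $(1-16\delta/m)^m\le e^{-16\delta}$. Step (b) uses $1-e^{-x}\ge x/2$ on $[0,1]$. Hence $\mathbb EU\le m/8$.

Let $F$ be the fraction of ordinary states that are good and have $\underline v_s\le V_0$. Then $\mathbb EF\ge3/8-1/8=1/4$. Since $F\le1$, it follows that $\Pr[F\ge1/8]\ge1/7$.

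With probability at least $1/7-\delta\ge1/8$, we have both $F\ge1/8$ and $\underline v\preceq v^*$. On this event,
$$\rho^*-p_0^\top\underline v\ge F(V_1-V_0)\ge\theta H/36.$$
Since the probability is an average over MDPs, it is at least $1/8$ for one of them. ∎

### B.8 Proof of Proposition 3.8

The functions $\hat L_{s,a}$ are independent across pairs and satisfy part 1 of Proposition 3.1. It remains to verify the two pointwise bounds used in Sections B.3 and B.5.

The first is the usual argument for Monte Carlo tests [5]. The degenerate cases of Section B.1 are unchanged. Otherwise, $\hat L(w)>\mu$ means that fewer than $k$ of the sampled values are at most $\mu$. Given the data, their number is $\mathrm{Bin}(M,G(Z))$. By Theorem 2.1, $G(Z)$ stochastically dominates a uniform variable. Since $\Pr[\mathrm{Bin}(M,x)<k]$ is nonincreasing in $x$,
$$\Pr[\hat L(w)>\mu]\le\int_0^1\Pr[\mathrm{Bin}(M,x)<k]\,dx=\frac k{M+1}=\alpha.$$
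For the second bound, $\hat L(w)<\mu-t$ requires at least $k$ sampled values below $\mu-t$. By Lemma A.3 and Markov's inequality, this has probability at most $M\alpha^2/k\le\alpha$. The proofs of Theorems 3.3 and 3.5 now apply, with the weights treated as part of each pair's data.

Let $\hat q$ and $\hat v$ be the fixed points for $\hat L$. By contraction, the final iterate satisfies $\|q-\hat q\|_\infty\le\zeta$. On the event (3),
$$(\mathcal T^\pi v_q)_s\ge(\mathcal T^\pi\hat v)_s-\gamma\zeta\ge\hat q_{s,\pi(s)}-\gamma\zeta\ge v_q(s)-2\zeta.$$
Since $1+\gamma H=H$, the vector $u=v_q-2\zeta H\mathbf 1$ satisfies $u\preceq\mathcal T^\pi u$. Lemma A.1 gives $u\preceq v^\pi$. ∎

### B.9 Proof of Proposition 4.1

Let $c=\alpha^{1/n}$, which tends to 1. Call a room *seen* if it is one of the $n$ observed successors of the start state under action 1. Let $\pi$ take action 1 at the start and in the seen rooms, and action 2 elsewhere.

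In both settings, action 1 has at least $n$ samples in each seen room $j$. Lemma A.2 gives $\hat v^\pi_j\ge c(1+\gamma\hat v^\pi_j)$. A second application at the start state yields
$$p_0^\top\hat v^\pi\ge\frac{\gamma c^2}{1-\gamma c}\longrightarrow\gamma H=\rho^*.$$
At most a fraction $1/n$ of the rooms are seen. Any policy that takes action 2 in all unseen rooms therefore has return at most $\gamma(H+1)/n$. This proves part 1.

For part 2, Lemma A.1 gives $\hat v\succeq\hat v^\pi$, so $\hat\rho\ge\rho^*-o(1)$. The sink is unobserved and has zero rewards. Thus $0\le\hat v_{\rm sink}=\gamma\min\hat v\le\gamma\hat v_{\rm sink}$, which forces $\hat v_{\rm sink}=0$. An unseen room $j$ is also unobserved, so $\hat q_{j,1}=0<1/n=\hat q_{j,2}$. Hence $\hat\pi$ takes action 2 in every unseen room, and $\rho(\hat\pi)\le\gamma(H+1)/n$. ∎

### B.10 Proof of Proposition 4.2

Condition on the quotas. Before the interaction, draw for each pair an infinite i.i.d. sequence from $p_{s,a}$, independently across pairs. Let the $i$-th visit to a pair use the $i$-th entry of its sequence. This construction reproduces the law of the trajectories under any behavior policy.

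The first $n_{s,a}$ entries of the sequences form a dataset with fixed counts, whether or not they are all revealed. By Theorem 3.3, the certificate computed from this dataset is false with probability at most $SA\alpha$. Whenever the procedure issues a certificate, it issues this one. ∎
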